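# Uniqueness of Generalized Power Priors for Coherent Bayesian Borrowing of Historical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized power prior discounts historical data through a power mean. Its posterior minimizes a weighted sum of $\alpha$-divergences to the no-borrowing and full-borrowing posteriors. This minimization involves the current data, yet its solution comes from a prior that does not. We ask which other ways of interpolating between the two posteriors have this property. Call a rule coherent if Bayes' theorem maps its paths onto its paths, the borrowing weight being free to change. We prove that, on any parameter space with at least four points, every coherent rule closed under repeated discounting is a generalized power rule with $\alpha\in[-\infty,\infty]$. No functional form, symmetry, smoothness or continuous dependence on the endpoints is assumed. On finite spaces with at least four points, we also prove that every regular divergence with coherent minimizers produces generalized power posteriors, and we determine all such divergences. Both results fail on three points.

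## 1 Introduction

An investigator with access to an earlier study has two obvious analyses, one that ignores it and one that pools it with the current data. Neither is usually satisfactory, so it is common to report a path of intermediate posteriors. The power prior of Ibrahim and Chen (2000) supplies one such path, and Ibrahim et al. (2003) showed that it minimizes weighted sums of Kullback–Leibler (KL) divergences to the two extremes. Kimura and Bondell (2025) replaced KL by Amari's $\alpha$-divergence. They observed that the current likelihood factors out of the minimizer, and called the remaining factor the generalized power prior.

This factorization is what makes the method Bayesian. Without it, the set of reported posteriors depends on whether one borrows before or after seeing the current data. It is therefore natural to ask how much freedom the factorization leaves. Could another divergence, or a construction using no divergence, give a new family of priors in the same way? This paper shows that the generalized power priors already exhaust the possibilities in two broad classes of rules.

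**Contributions.**

- **Uniqueness without regularity.** Two axioms, compatibility with Bayes' theorem and closure under repeated discounting, force the generalized power posterior or one of its two limiting forms (Theorem 2). Theorem 3 is a version for densities defined almost everywhere.
- **Classification of divergences.** A regular divergence has minimizers compatible with Bayes' theorem exactly when its gradient is a positive multiple of that of a Bregman divergence in escort coordinates. Its minimizers are then generalized power posteriors (Theorem 4).
- **Sharpness.** Examples show that four points are needed, and that compatibility with Bayes' theorem alone is not enough.

**Organization of the paper.** Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 gives examples, and Section 5 states the results. Section 6 applies them to interim analyses, and Section 7 concludes. All proofs are in the supplementary material.

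## 2 Background

Let $\pi_0$ be an initial prior on $\Theta$, and let $L$ and $L_0$ be the current and historical likelihoods. The no-borrowing and full-borrowing pseudo-posteriors are $p_0=L\pi_0$ and $p_1=LL_0\pi_0$. Throughout, $z=(1+\alpha)/2$. For $\xi\in[0,1]$ and $a,b>0$, put
$$
M_{z,\xi}(a,b)=\{(1-\xi)a^z+\xi b^z\}^{1/z}\quad(z\ne0),\qquad M_{0,\xi}(a,b)=a^{1-\xi}b^{\xi}.
$$

**Definition 1 (Generalized power prior; Kimura and Bondell, 2025).** The generalized power prior is proportional to $\pi_0M_{z,\xi}(1,L_0)$. Its posterior is proportional to $M_{z,\xi}(p_0,p_1)$.

Compatibility of pooling with Bayes' theorem is known as external Bayesianity. Genest (1984) and Genest et al. (1986) showed that, under locality and regularity conditions, it essentially singles out the logarithmic pool, which is the case $z=0$. See also Russell et al. (2015), Dietrich (2019) and the survey of Koliander et al. (2022). Similarly, Chambers et al. (2023) proved that a continuous, support-preserving distortion of beliefs on at least three states commutes with conditioning only if it is a weighted power. These results concern rules that return one distribution, and so do not allow the data to revise the weight.

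It is well known that the linear pool, $z=1$, commutes with Bayes' theorem once its weight is revised (Raiffa, 1968). Stewart and Ojea Quintana (2018) express this by saying that the convex hull is externally Bayesian as a set. We are not aware of an earlier classification of the paths with this set-valued property.

Existing characterizations of the $\alpha$-family start from a prescribed structure. Power means are the homogeneous members of the class of quasi-arithmetic means (Hardy et al., 1952, Theorem 84; Amari, 2007). The $\alpha$-connections are the affine connections invariant under Markov embeddings (Čencov, 1982). On positive measures, the $\alpha$-divergences are the $f$-divergences that are also decomposable Bregman divergences (Amari, 2009). Banerjee et al. (2005) and Nock et al. (2016) characterize divergences whose minimizer is a mean, or a weighted mean, in given coordinates. In our problem, the existence of such a mean is the main thing to be proved.

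Given a divergence $D$, the criterion of interest is
$$
(1-\xi)D[g\|p_0]+\xi D[g\|p_1].\tag{1}
$$
On a finite space, $D_\alpha[g\|p]=\{1-\sum_\theta g(\theta)^{1-z}p(\theta)^z\}/\{z(1-z)\}$, with the KL divergences as limits at $z=0,1$.

**Theorem 1 (Optimality under $\alpha$-divergence; Amari, 2007; Kimura and Bondell, 2025).** *For positive probability vectors $p_0,p_1$ and $D=D_\alpha$, the probability vector minimizing (1) is proportional to $M_{z,\xi}(p_0,p_1)$.*

## 3 Formulation

Let $\Theta$ be any set. For nonempty $A\subset\Theta$, let $\mathcal P_A$ consist of the functions that are positive on $A$ and zero elsewhere, with proportional functions identified. We call these densities; improper ones are allowed. The topology on $\mathcal P_A$ is that of convergence of all odds $p(\theta)/p(\theta')$, $\theta,\theta'\in A$. For finite $A$, this is the open probability simplex. An arc is a homeomorphic image of $[0,1]$.

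**Definition 2 (Borrowing rule).** A borrowing rule assigns to each $A$ and each ordered pair $p_0,p_1\in\mathcal P_A$ a set $[p_0,p_1]\subset\mathcal P_A$. This set is an arc with endpoints $p_0,p_1$ if $p_0\ne p_1$, and is $\{p_0\}$ otherwise.

The arc carries no parametrization, and it may depend on the whole pair $(p_0,p_1)$ in any way.

Suppose that for each $(\pi_0,L_0)$ there is a class $\Pi$ of priors, chosen without the current data, such that $[L\pi_0,LL_0\pi_0]=L\Pi$ for every $L$. Taking $L\equiv1$ gives $\Pi=[\pi_0,L_0\pi_0]$. Hence a rule comes from priors exactly when it has the following property.

**Definition 3 (Coherence).** A borrowing rule is coherent if
$$
[Lp_0,Lp_1]=\{Lg:\ g\in[p_0,p_1]\}
$$
for all $p_0,p_1\in\mathcal P_A$ and all $L:\Theta\to[0,\infty)$ not identically zero on $A$.

The likelihood may vanish, so conditioning on a subset of $\Theta$ is included.

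For the ordinary power prior, discounting twice is the same as discounting once, since $(L_0^{\xi})^{\xi'}=L_0^{\xi\xi'}$. The second axiom is the parameter-free form of this identity.

**Definition 4 (Transitivity).** A borrowing rule is transitive if $g\in[p_0,p_1]$ implies $[p_0,g]\subset[p_0,p_1]$.

Two limiting means are also needed:
$$
M_{\infty,\xi}(a,b)=\max\{(1-\xi)a,\xi b\},\qquad M_{-\infty,\xi}(a,b)=1/M_{\infty,\xi}(1/a,1/b).
$$

**Definition 5 (Generalized power rule).** For $z\in[-\infty,\infty]$,
$$
\Gamma_z(p_0,p_1)=\{M_{z,\xi}(p_0,p_1):\ 0\le\xi\le1\},
$$
where the mean is taken pointwise on $A$.

Multiplying $p_0$ or $p_1$ by a constant only reparametrizes this set. In particular, normalized and unnormalized pseudo-posteriors give the same rule.

## 4 Examples

Examples 2–4 are derived in Section C.

**Example 1 (Members of the family).** The rule $\Gamma_0$ gives the power priors $\pi_0L_0^\xi$. The rule $\Gamma_1$ gives mixtures of the initial prior and the historical posterior, as in the robust priors of Schmidli et al. (2014). The rules $\Gamma_\infty$ and $\Gamma_{-\infty}$ give the priors $\pi_0\max(L_0,c)$ and $\pi_0\min(L_0,c)$, which floor and cap the historical likelihood.

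**Example 2 (Coherence alone).** Let $h(u)=(u+\sqrt{1+u^2})/2$. The priors $\pi_0\exp h(\ln L_0+c)$, $c\in\mathbb R$, together with $\pi_0$ and $\pi_0L_0$, define a coherent rule. If $|\Theta|\ge3$, it is not a generalized power rule.

**Example 3 (A transitive rule on three points).** Let $|\Theta|=3$. Sort the values of $\ln L_0$, and replace each gap $u$ between consecutive values by $\operatorname{arsinh}(\xi\sinh u)$. As $\xi$ ranges over $[0,1]$, this defines a coherent and transitive rule that is not a generalized power rule.

**Example 4 (A divergence on three points).** Let $|\Theta|=3$ and
$$
D[g\|p]=\sum_{i<j}\left\{\cosh\left(\ln\frac{g(i)p(j)}{g(j)p(i)}\right)-1\right\}.
$$
The minimizers of (1) define a coherent rule that is not a generalized power rule.

**Remark 1 (Vanishing likelihoods).** On any finite $\Theta$, the recipe of Example 3 is transitive and commutes with every strictly positive likelihood. Thus conditioning cannot be omitted from Definition 3 in Theorem 2 below.

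## 5 Theory

Section A contains auxiliary results, and Section B proves the statements of this section.

### 5.1 Uniqueness of Generalized Power Posterior

**Theorem 2 (Uniqueness).** *Let $\Theta$ have at least four points. A borrowing rule is coherent and transitive if and only if it equals $\Gamma_z$ for some $z\in[-\infty,\infty]$. The value of $z$ is unique.*

In particular, the axioms leave no room for $\alpha$ to depend on the initial prior, the historical data or the region of the parameter space.

The proof has to produce its own regularity. It first shows that the rule transforms the historical log-likelihood by functions that are each convex or concave. A self-similarity argument excludes a mixture of the two types. It follows that each three-point path has a tangent at the no-borrowing end. Coherence then turns these tangents into a family of distributions with the lack-of-memory property, and $z$ is their exponential rate.

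In a continuous model, one may prefer not to condition on null sets. A weak continuity assumption then gives the same conclusion.

**Theorem 3 (Dominated models).** *Let $(\Theta,\mu)$ be a $\sigma$-finite measure space with four disjoint sets of positive measure. Read Definitions 2–4 with probability densities modulo null sets, the total variation topology, and measurable $L\ge0$ for which $Lp_0$ and $Lp_1$ have finite positive integrals.*

*Consider a coherent and transitive rule with the following closure property for densities of common support: if $p_1^{(k)}/p_1\to1$ uniformly and $g_k\in[p_0,p_1^{(k)}]$ converges to $g$, then $g\in[p_0,p_1]$. Then the rule equals $\Gamma_z$ for some $z\in[-\infty,\infty]$.*

### 5.2 Coherent Divergences

We now drop transitivity and suppose instead that the rule comes from (1). Let $\Theta$ be finite. We call $D$ *regular* if it satisfies the next two assumptions.

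**Assumption 1 (Smoothness).** The function $D:\mathcal P_\Theta\times\mathcal P_\Theta\to[0,\infty)$ is smooth and vanishes exactly on the diagonal. The Hessian $H_p$ of $D[\,\cdot\,\|p]$ at $p$ is positive definite.

**Assumption 2 (Well-posedness).** For all $p_0,p_1\in\mathcal P_\Theta$ and $\xi\in[0,1]$, the criterion (1) has exactly one stationary point $g_\xi\in\mathcal P_\Theta$, and this point is a minimizer.

We do not assume that $D$ is a sum over $\theta$, or that it satisfies data processing. Call $D$ *coherent* if the sets $\{g_\xi:0\le\xi\le1\}$ are the paths, between densities of full support, of some coherent borrowing rule.

Define the escort coordinates by $\eta_z(p)=p^z/\sum_\theta p(\theta)^z$ for $z\neq0$, and let $\eta_0(p)$ be $\ln p$ modulo constants. Their range is an open convex subset of an affine space. For a function $\varphi$ on this range, write
$$
B_\varphi(r,s)=\varphi(r)-\varphi(s)-\nabla\varphi(s)\cdot(r-s).
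$$

**Theorem 4 (Classification of coherent divergences).** *Let $4\le|\Theta|<\infty$ and let $D$ be regular. The following are equivalent.*

*(i) $D$ is coherent.*

*(ii) There is $z\in\mathbb R$ such that $\{g_\xi:0\le\xi\le1\}=\Gamma_z(p_0,p_1)$ for all $p_0,p_1\in\mathcal P_\Theta$.*

*(iii) There are $z\in\mathbb R$ and a smooth $\varphi$ with positive definite Hessian such that, for all $g\ne p$,*
$$
\nabla_gD[g\|p]=\lambda(g,p)\,\nabla_gB_\varphi(\eta_z(p),\eta_z(g))\quad\text{with }\lambda(g,p)>0.
$$

*The value of $z$ is the same in (ii) and (iii).*

Coherent divergences therefore form an infinite-dimensional class, but they produce only the paths of Theorem 1. Changing $\varphi$ or $\lambda$ only changes how a path is labelled by $\xi$.

**Corollary 1.** *Let $4\le|\Theta|<\infty$, and let $f$ be smooth with $f(1)=0$ and $f''>0$. Then $D_f[g\|p]=\sum_\theta p(\theta)f(g(\theta)/p(\theta))$ is regular. It is coherent if and only if it is a positive multiple of an $\alpha$-divergence.*

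For example, the Jensen–Shannon and Jeffreys divergences do not define families of priors through (1).

### 5.3 Information Geometry of Coherent Rules

For finite $z$, the paths $\Gamma_z$ are the unparametrized geodesics of the Amari–Čencov connections; the sign of the index $\alpha$ depends on convention. In any geometry in which two points are joined by a unique geodesic arc, an initial piece of that arc is again the geodesic between its ends. Transitivity is then automatic.

**Remark 2 (A Bayesian counterpart of Čencov's theorem).** Consider a simplex with at least four vertices, and give each open face a uniquely geodesic geometry. It may be affine, Riemannian, Finsler or merely metric, with the usual topology. By Theorem 2, if Bayes' theorem maps geodesics onto geodesics, then they are the $\alpha$-geodesics or one of the two limiting systems $\Gamma_{\pm\infty}$.

## 6 Application

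Consider a trial with an interim analysis. Let $p_0,p_1$ be the normalized interim posteriors, let $L$ be the likelihood of the remaining data, and put $m_i=\int Lp_i$. One analyst borrows at the interim stage and then updates. Another updates first and borrows at the end.

Under $\Gamma_z$ with $z$ finite, homogeneity of the mean shows that they obtain the same posterior when their weights $\xi,\xi'\in(0,1)$ satisfy
$$
\frac{\xi'}{1-\xi'}=\left(\frac{m_1}{m_0}\right)^{z}\frac{\xi}{1-\xi}.
$$
Thus $z$ is the exponent with which the Bayes factor in favour of borrowing revises the weight. The fixed weight of the logarithmic pool and Raiffa's revised weight are the cases $z=0$ and $z=1$.

For other divergences, there may be no weight that reconciles the analysts. Take the triangular discrimination $D[g\|p]=\sum_\theta(g-p)^2/(g+p)$. With $s_i=p_i/(p_i+g)$, stationarity of (1) means that $(1-\xi)s_0^2+\xi s_1^2$ is constant on $\Theta$. Let
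$$
p_0=\tfrac1{30}(1,10,19),\qquad p_1=\tfrac1{30}(19,10,1),\qquad g=\tfrac1{60}(19,22,19).
$$
Then $s_0=(2,10,14)/21$ and $s_1$ is its reversal. Since $2^2+14^2=2\cdot10^2$, the density $g$ is optimal for $\xi=1/2$.

After all three densities are updated by $L=(1,4,1)$, we have $s_0=(21/211,\,21/43,\,21/31)$, and $s_1$ is again its reversal. Stationarity for any weight would require $211^{-2}+31^{-2}=2\cdot43^{-2}$, which is false. The first analyst's posterior is therefore not on the second analyst's path.

## 7 Conclusion

Generalized power priors were introduced by choosing a particular divergence. We have shown that, on four or more points, every coherent regular divergence leads to the same family. The family, with two limiting members, also follows from coherence and transitivity alone.

These results concern rules that build a path from the two extreme posteriors. They do not say how to choose $\alpha$ or $\xi$. Nor do they cover hierarchical constructions that use the initial prior and the historical likelihood separately. A quantitative version of Theorem 2, for rules that are only approximately coherent, is left open.

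---

# SUPPLEMENTARY MATERIAL

## A Auxiliary Results

Taking logarithms identifies $\mathcal P_A$ with the space $V_A$ of real functions on $A$ modulo constants. Points of $\Theta$ are written $i,j,k$, and values of $x\in V_A$ are written $x_i$. For a borrowing rule, put
$$
\gamma(x)=\{\ln g:\ g\in[\mathbf 1_A,e^x]\},
$$
which is an arc from $0$ to $x$ when $x\neq0$.

We use repeatedly that a connected subset of an arc is an interval of it. In particular, an arc contained in another arc with the same endpoints equals it. For finite $A$, an arc *leaves $0$ in the direction $v\neq0$* if $y/|y|\to v/|v|$ as $y\to0$ along it.

Let $E_z(u)=(e^{zu}-1)/z$, with $E_0(u)=u$. For $U>0$ and $0\le u\le U$, put
$$
\psi^z_U(u)=\frac{E_z(u)}{E_z(U)}\quad(z\in\mathbb R),\qquad \psi^{\infty}_U(u)=\mathbf 1\{u=U\},\qquad\psi^{-\infty}_U(u)=\mathbf 1\{u>0\}.
$$
The single value $\psi^z_U(U/2)=1/(1+e^{zU/2})$ determines $z$.

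**Lemma 1.** *For every $z\in[-\infty,\infty]$, $\Gamma_z$ is a coherent and transitive borrowing rule. Its arc $\gamma(0,u,U)$ leaves $0$ in the direction $(0,\psi_U^z(u),1)$.*

**Lemma 2.** *A coherent rule has the following properties.*

*(a) With $x=\ln(p_1/p_0)\in V_A$, we have $[p_0,p_1]=\{p_0e^y:y\in\gamma(x)\}$. For nonempty $B\subset A$, we have $\gamma(x|_B)=\gamma(x)|_B$.*

*(b) If $x_i\le x_j$, then $\{y_j-y_i:y\in\gamma(x)\}=[0,x_j-x_i]$.*

*(c) If $|\Theta|\ge4$ and $x$ is defined on an ordered triple of distinct points, then $\gamma(x)$ depends only on the three values of $x$, and not on the points.*

**Lemma 3 (Lack of memory).** *For each $U>0$, let $\psi_U:[0,U]\to[0,1]$ be nondecreasing, with $\psi_U(0)=0$ and $\psi_U(U)=1$. Suppose that*
$$
\psi_U(a+u)-\psi_U(a)=\{\psi_U(b)-\psi_U(a)\}\,\psi_{b-a}(u)\tag{2}
$$
*whenever $0\le a<b\le U$ and $0\le u\le b-a$. Then there is $z\in[-\infty,\infty]$ with $\psi_U=\psi_U^z$ for all $U$.*

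## B Proofs

### B.1 Proofs for Section A

**Proof for Lemma 1.** Let $x=\ln(p_1/p_0)$ be nonconstant. For finite $z$, the map $\xi\mapsto M_{z,\xi}(p_0,p_1)$ is continuous. It is injective, because the odds of two points with $x_i\neq x_j$ are strictly monotone in $\xi$.

For $z=\infty$, the set $\gamma(x)$ consists of the functions $\max(x,\tau)$ with $\inf x\le\tau\le\sup x$, where $\tau=+\infty$ stands for $0\in V_A$. This parametrization is continuous and injective. For $z=-\infty$, the same holds with $\min(x,\tau)$. So $\Gamma_z$ is a borrowing rule.

Coherence follows from $M_{z,\xi}(ca,cb)=cM_{z,\xi}(a,b)$. Transitivity holds because $M_{z,\xi'}(a,M_{z,\xi}(a,b))$ is a constant multiple of $M_{z,\xi''}(a,b)$ for some $\xi''$ independent of $a,b$. For finite $z$, one has $\xi''=\xi\xi'$.

The direction at $0$ follows from $\ln M_{z,\xi}(1,e^x)=\xi E_z(x)+O(\xi^2)$ for finite $z$, and from the descriptions above for $z=\pm\infty$. ∎

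**Proof for Lemma 2.** For (a), apply Definition 3 with $L=p_0$ and with $L=\mathbf 1_B$. For (b), restrict to $\{i,j\}$. The space $V_{\{i,j\}}$ is a line, in which an arc is the interval between its endpoints.

For (c), take a fourth point and give it the same value of $x$ as one point of the triple. By (b), every element of the four-point path takes equal values at these two points. By (a), replacing one by the other does not change the three-point path.

Such replacements connect any two ordered triples. Fill the positions one at a time. If the point wanted in a position currently occupies another position, first replace it there by an unused point. ∎

**Proof for Lemma 3.** Fix $U$, let $N\ge2$ be a power of two, and put $h=U/N$ and $\rho=\psi_{2h}(h)$. The increments $d_k=\psi_U(kh)-\psi_U((k-1)h)$ sum to one. By (2),
$$
d_k=\rho\,(d_k+d_{k+1}),\qquad 1\le k<N.
$$
If $0<\rho<1$, they form a geometric progression. If $\rho=0$, only $d_N$ is nonzero, and if $\rho=1$, only $d_1$ is nonzero. In each case, $\psi_U$ agrees on the grid with some $\psi_U^z$.

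The value at $U/2$ shows that $z=z(U)$ does not depend on $N$. Monotonicity then gives $\psi_U=\psi_U^{z(U)}$ on all of $[0,U]$.

Let $0<U'<U$. Apply (2) on $[U-U',U]$ if $z(U)\ge0$, and on $[0,U']$ otherwise. The increment of $\psi_U$ over this interval is positive, so $\psi_{U'}=\psi_{U'}^{z(U)}$. ∎

### B.2 Proofs for Section 5

**Proof for Theorem 2.** Lemma 1 gives sufficiency and the uniqueness of $z$. For necessity, fix a coherent and transitive rule.

*Step 1: profiles.* Let $x=(0,u,U)$ with $0\le u\le U$. Represent the elements of $\gamma(x)$ with first coordinate zero. Suppose $y$ precedes $y'$ on $\gamma(x)$. By transitivity, $\gamma(y')$ is the subarc from $0$ to $y'$, so it contains $y$. Lemma 2(b), applied to $x$ and then to $y'$, gives $y_2\le y_2'$ and $y_3-y_2\le y_3'-y_2'$. Hence
$$
0\le y_2'-y_2\le y_3'-y_3 .
$$
So for each $t\in[0,U]$ the path has exactly one element of the form $(0,F_{U,t}(u),t)$, and $F_{U,t}(u)$ is continuous in $t$. By Lemma 2(c), the function $F_{U,t}$ on $[0,U]$ does not depend on the triple of points. We call it a *profile*.

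Profiles $F=F_{U,t}$ have three properties.

- **(P1)** $F$ is nondecreasing and 1-Lipschitz, with $F(0)=0$ and $F(U)=t$.
- **(P2)** $F(a+u)-F(a)=F_{b-a,\,F(b)-F(a)}(u)$ for $0\le a\le b\le U$ and $0\le u\le b-a$.
- **(P3)** $F_{t,s}\circ F_{U,t}=F_{U,s}$ for $0\le s\le t\le U$.

Property (P3) restates transitivity. For the other two, take four points with values $0\le u\le b\le U$. Restriction to the triples $(1,2,4)$ and $(1,3,4)$ shows that their path contains $(0,F(u),F(b),t)$. Lemma 2(b) now gives (P1). Restriction to $(1,2,3)$ and $(2,3,4)$ gives
$$
F(u)=F_{b,F(b)}(u),\qquad F(b)-F(u)=F_{U-u,\,t-F(u)}(b-u).
$$
These say that a profile cut off on the right, or cut off on the left and translated to the origin, is a profile. Doing both gives (P2).

Call a function on a compact interval *admissible* if its graph is a translate of the graph of a profile. An admissible function is determined by the endpoints of its graph. By (P2) and (P3), restrictions and compositions of admissible functions are admissible.

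*Step 2: every profile is convex or concave.* Let $F=F_{U,t}$ and $0<h<U$. Put $\delta(a)=F(a+h)-F(a)$ on $[0,U-h]$.

Suppose $\delta(a)=\delta(b)$ with $a<b$. Then $F$ has equal increments over $[a,b]$ and $[a+h,b+h]$. By (P2), its graphs over these intervals are translates of each other, so $\delta$ is constant on $[a,b]$. Thus $\delta$ is continuous and its level sets are intervals, which makes it monotone.

Take $h=2^{-k}U$. The piecewise linear interpolant of $F$ on the grid of mesh $h$ is then convex or concave. One of the two cases occurs for infinitely many $k$, and the interpolants converge to $F$.

*Step 3: all profiles are convex, or all are concave.* We use the fact that a nonlinear function on an interval is nonlinear on some subinterval of any prescribed smaller positive length.

Suppose first that no profile with $0<t<U$ is linear. By Step 2, the number $t/2-F_{U,t}(U/2)$ is then nonzero, and its sign tells whether $F_{U,t}$ is convex or concave. By continuity, the sign does not depend on $t\in(0,U)$. Restriction to a subinterval on which the profile is nonlinear shows that it does not depend on $U$ either. Profiles with $t=0$ or $t=U$ are linear by (P1). This proves the claim in this case.

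Suppose instead that $F_{U_0,\kappa U_0}$ is linear for some $U_0>0$ and $\kappa\in(0,1)$. We show that every profile is linear. By (P2) and (P3),
$$
F_{U,\kappa^jU}(u)=\kappa^ju\qquad(U\le U_0,\ j\ge1).\tag{3}
$$
If a nonlinear profile exists, there is one, $F=F_{U,t}$, with $U\le U_0$. By (P3),
$$
F_{\kappa U,\kappa t}\circ F_{U,\kappa U}=F_{U,\kappa t}=F_{t,\kappa t}\circ F.
$$
Together with (3), this gives $F_{\kappa U,\kappa t}(\kappa u)=\kappa F(u)$.

Since $F$ is convex or concave, $\kappa t$ lies between its increments over $[0,\kappa U]$ and $[U-\kappa U,U]$. Hence $F(a+\kappa U)-F(a)=\kappa t$ for some $a\in[0,U-\kappa U]$. By (P2),
$$
F(a+\kappa u)=F(a)+\kappa F(u),\qquad 0\le u\le U.
$$
Let $w\in[0,U]$ be the fixed point of $u\mapsto a+\kappa u$, and put $G(v)=F(w+v)-F(w)$ on $[-w,U-w]$. Then $G(\kappa v)=\kappa G(v)$, so $G(v)=\kappa^{-k}G(\kappa^kv)$ for all $k$.

The one-sided derivatives of $G$ at $0$ exist by Step 2. Letting $k\to\infty$ shows that $G$ is linear on each side of $0$. As $F$ is nonlinear, $0<w<U$ and the two slopes differ. Call them $0\le\sigma<\sigma'\le1$.

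The function $G$ maps its domain into itself. Its $k$th iterate is therefore admissible, with slopes $\sigma^k$ and $(\sigma')^k$ on the two sides of $0$. Choose $k$ with $\sigma^k<\kappa(\sigma')^k$, and let $j\ge1$ be least with $\kappa^j<(\sigma')^k$. Then
$$
\sigma^k<\kappa^j<(\sigma')^k .
$$
So there is an interval with $0$ in its interior over which the chord of this iterate has slope $\kappa^j$. The length of the interval is at most $U_0$. By (3), the iterate is linear there, which is a contradiction.

*Step 4: the tangent at zero.* The rule $x\mapsto-\gamma(-x)$ is also coherent and transitive, and its profiles are $t-F_{U,t}(U-u)$. This operation exchanges convex with concave profiles, and $\Gamma_z$ with $\Gamma_{-z}$. We may therefore assume that all profiles are convex.

For $0<s\le t\le U$, (P3) and convexity of $F_{t,s}$ give
$$
\frac{F_{U,s}(u)}s=\frac{F_{t,s}(F_{U,t}(u))}{s}\le\frac{F_{U,t}(u)}t .
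$$
Hence $\psi_U(u)=\lim_{s\downarrow0}F_{U,s}(u)/s$ exists. It is nondecreasing in $u$, runs from $0$ to $1$, and satisfies
$$
\psi_U(u)\le u/U,\qquad \psi_t\circ F_{U,t}=\psi_U .\tag{4}
$$

To check (2), put $s'=F_{U,s}(b)-F_{U,s}(a)$, so that $s'/s\to\psi_U(b)-\psi_U(a)$. If this limit is zero, both sides of (2) vanish by monotonicity. Otherwise $0<s'\le s$ for small $s$, and (P2) gives
$$
\frac{F_{U,s}(a+u)-F_{U,s}(a)}{s}=\frac{s'}{s}\cdot\frac{F_{b-a,s'}(u)}{s'} .
$$
Letting $s\downarrow0$ proves (2). By Lemma 3 and (4), $\psi_U=\psi_U^z$ for some $z\in[0,\infty]$.

*Step 5: identification of the profiles.* If $z$ is finite, (4) reads $E_z(F_{U,t}(u))=\xi E_z(u)$ with $\xi=E_z(t)/E_z(U)$. That is,
$$
F_{U,t}(u)=\ln M_{z,\xi}(1,e^u).\tag{5}
$$

Now let $z=\infty$. We claim that every profile has derivative $0$ or $1$ almost everywhere. The argument uses the estimate behind the linearization theorem of Koenigs (1884).

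Suppose the claim fails for $F=F_{U,t}$. The right derivative $F'_+$ is monotone, and hence differentiable almost everywhere. So it is differentiable at some $w<U$ with $\sigma=F'_+(w)\in(0,1)$. Put $G(u)=F(w+u)-F(w)$. There are $\ell,C>0$ and $\rho<1$ such that
$$
\sigma u\le G(u)\le\sigma u(1+Cu)\le\rho u,\qquad 0\le u\le\ell .
$$
The $k$th iterate of $G$ on $[0,\ell]$ is a profile $F_{\ell,s_k}$ with $0<s_k\le\rho^k\ell$. Moreover,
$$
F_{\ell,s_k}(\ell/2)\ge\sigma^k\ell/2,\qquad s_k\le\sigma^k\ell\prod_{j\ge0}(1+C\rho^j\ell).
$$
The product converges, so $\psi_\ell(\ell/2)>0$. This contradicts $z=\infty$ and proves the claim. Convexity and (P1) now give
$$
F_{U,t}(u)=\max(u,U-t)-(U-t).\tag{6}
$$

*Step 6: general supports.* Let $A$ be finite and $x\in V_A$ nonconstant. Normalize $x$ so that its minimum is $x_i=0$, and let its maximum be $x_k=U$. Let $y\in\gamma(x)$ with $y_i=0$ and $y_k=t$. Restriction to triples $(i,j,k)$ shows that $y_j=F_{U,t}(x_j)$ for all $j$. By (5) or (6), $e^y\in\Gamma_z(\mathbf 1_A,e^x)$.

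For arbitrary $A$, fix a representative of $x$ and an element $y\in\gamma(x)$. For each nonempty finite $B\subset A$, the set
$$
\{\xi\in[0,1]:\ y|_B=\ln M_{z,\xi}(1,e^x)|_B\text{ in }V_B\}
$$
is closed and nonempty, and it decreases as $B$ grows. By compactness, one $\xi$ works for every $B$.

Thus $[p_0,p_1]\subset\Gamma_z(p_0,p_1)$ for all pairs. When $p_0\neq p_1$, both sets are arcs with the same endpoints, so they are equal. ∎

**Proof for Theorem 3.** We have $M_{z,\xi}(a,b)\le2\max(a,b)$. Dominated convergence and the argument of Lemma 1, with essential suprema and infima, show that $\Gamma_z(p_0,p_1)$ is an arc in total variation when $p_0\ne p_1$.

Fix a strictly positive density $q$ and a finite partition into at least four cells of positive measure. The densities $p$ with $p/q$ constant on cells form a finite simplex. If $p_0,p_1$ lie in it and have the same support, they coincide after conditioning on any cell of that support. By coherence, $[p_0,p_1]$ lies in the simplex as well. Theorem 2 therefore shows that the rule is some $\Gamma_z$ there.

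Any two such partitions have a common refinement, so $z$ is the same for all of them by Lemma 1. Updating by $L=p_0/q$ proves the theorem whenever $x=\ln(p_1/p_0)$ takes finitely many values.

If $x$ is bounded, approximate it uniformly by functions with finitely many values. The closure property gives $\Gamma_z(p_0,p_1)\subset[p_0,p_1]$, and hence equality.

In general, let $g\in[p_0,p_1]$ and condition on $\{|x|\le k\}$ for large $k$. The set of $\xi$ for which $g\propto M_{z,\xi}(p_0,p_1)$ on this event is closed, nonempty and decreasing in $k$. Compactness gives $g\in\Gamma_z(p_0,p_1)$, and again the two arcs are equal. ∎

**Proof for Theorem 4.** We first check that $\xi\mapsto g_\xi$ parametrizes an arc from $p_0$ to $p_1$ when $p_0\ne p_1$. If $g_\xi=g_{\xi'}$ with $\xi\ne\xi'$, then both divergences in (1) are stationary at this point. Assumption 2 would then give $p_0=p_1$. So the map is injective.

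Next, $g_\xi$ is a strict minimizer. Given a small closed ball around it, the criterion for $\xi'$ near $\xi$ is smaller at the centre than on the boundary. It therefore has a stationary point inside the ball, which must be $g_{\xi'}$. So the map is continuous.

Let $\nabla$ act on the first argument. By the implicit function theorem, in any coordinates, the initial velocity of the path from $g$ to $p$ is
$$
v(g,p)=-H_g^{-1}\nabla D[g\|p],\tag{7}
$$
which is nonzero for $g\ne p$. Stationarity of (1) at $g$ is equivalent to
$$
(1-\xi)v(g,p_0)+\xi v(g,p_1)=0.\tag{8}
$$

*(i) implies (ii).* Use the coordinates $V_\Theta$, and let $\gamma$ be a coherent rule extending the paths of $D$. Write $x=\ln(p/g)\neq0$ and $v=v(g,p)$. The arc $\gamma(x)$ has a parametrization $y_\xi=\xi v+o(\xi)$. By Lemma 2(b), $x_i\le x_j$ implies $v_i\le v_j$.

Let $B$ be a triple with $v|_B\ne0$. For every $\epsilon>0$, the set $\{y_\xi|_B:\xi\le\epsilon\}$ is a connected subset of $\gamma(x|_B)$ containing $0$ and some other point. It is therefore a neighbourhood of $0$ in that arc. Hence $\gamma(x|_B)$ leaves $0$ in the direction $v|_B$.

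Given $U>0$ and $0\le u\le U$, choose $x$ with the values $0,u,U$ at three distinct points, and repeat these values at the remaining points. Since $v$ is nonconstant and ordered like $x$, its restriction to the triple is nonzero. So $\gamma(0,u,U)$ leaves $0$ in some direction $(0,\psi_U(u),1)$, with $\psi_U(0)=0$ and $\psi_U(U)=1$. By Lemma 2(c), $\psi_U(u)$ depends only on $u$ and $U$. It follows that, for all $g\neq p$,
$$
v_j-v_i=(v_k-v_i)\,\psi_{x_k-x_i}(x_j-x_i)\quad\text{if }x_i\le x_j\le x_k\text{ and }x_i<x_k.\tag{9}
$$
When $v_k=v_i$, both sides vanish.

Now let $x$ have the values $0\le u\le b\le U$ at four points, repeated elsewhere. By (9), $v$ is a positive multiple of $(0,\psi_U(u),\psi_U(b),1)$ on these points. So $\psi_U$ is nondecreasing. Applying (9) to the first three and last three points gives
$$
\psi_U(u)=\psi_U(b)\psi_b(u)\quad(b>0),\qquad \psi_U(b)-\psi_U(u)=\{1-\psi_U(u)\}\psi_{U-u}(b-u)\quad(u<U).
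$$
Consequently, for $0\le a<b\le U$ and $0\le u\le b-a$,
$$
\psi_U(a+u)-\psi_U(a)=\psi_U(b)\{1-\psi_b(a)\}\psi_{b-a}(u)=\{\psi_U(b)-\psi_U(a)\}\psi_{b-a}(u).
$$
By Lemma 3, $\psi_U=\psi_U^z$ for some $z\in[-\infty,\infty]$.

Differentiating the identity $\nabla D[p\|p]=0$ in $p$ gives $v(g,ge^x)=x+o(|x|)$ for fixed $g$. Hence $\psi_U(U/2)\to1/2$ as $U\to0$, so $z$ is finite. Take $i$ and $k$ in (9) at the minimum and maximum of $x$. This shows that $v(g,p)$ is a positive multiple of $E_z(\ln(p/g))$ in $V_\Theta$.

Finally, let $p_0\ne p_1$ and $g=g_\xi$ with $0<\xi<1$. By (8), there are $a,b>0$ such that
$$
aE_z(\ln(p_0/g))+bE_z(\ln(p_1/g))
$$
is constant on $\Theta$. For $z\ne0$, this says $g^z\propto ap_0^z+bp_1^z$. For $z=0$, it says $g^{a+b}\propto p_0^ap_1^b$. The arc of minimizers thus lies in $\Gamma_z(p_0,p_1)$, and so equals it.

*(ii) implies (i).* This follows from Lemma 1.

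*(ii) implies (iii).* We construct a common integrating factor for a linear family of integrable one-forms. This is a classical device in foliation theory; Kurose (1994) gives related results for statistical manifolds.

Use the coordinates $s=\eta_z(g)$ and $r=\eta_z(p)$, which range over an open convex set $\Omega\subset\mathbb R^n$ with $n=|\Theta|-1\ge3$. The paths $\Gamma_z$ become straight segments, so the velocity (7) is a positive multiple of $r-s$. Let $H_{ab}(s)$ be the Hessian of Assumption 1 in these coordinates, and put
$$
\beta_b=\sum_aH_{ab}(s)\,ds^a,\qquad\omega_r=\sum_b(s^b-r^b)\beta_b .
$$
The forms $\beta_1,\dots,\beta_n$ are a basis at every point.

For $s\ne r$, the form $\omega_r$ is a smooth positive multiple of the differential of $D[\,\cdot\,\|p]$. Hence $\omega_r\wedge d\omega_r=0$. Symmetry of $H$ gives $\sum_bds^b\wedge\beta_b=0$, and so
$$
\sum_{b,c}(s^b-r^b)(s^c-r^c)\,\beta_b\wedge d\beta_c=0 .
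$$
For fixed $s$, this holds for an open set of $r$. Therefore
$$
\beta_b\wedge d\beta_c+\beta_c\wedge d\beta_b=0\quad\text{for all }b,c.\tag{10}
$$

Taking $b=c$ gives $d\beta_b=\nu_b\wedge\beta_b$, where $\nu_b=\sum_{a\ne b}t_{ba}\beta_a$ has smooth coefficients. For $b\ne c$, (10) becomes $(\nu_b-\nu_c)\wedge\beta_b\wedge\beta_c=0$. So $t_{ba}=t_{ca}$ whenever $a,b,c$ are distinct. Write $t_a$ for this common value, and put $\nu=\sum_at_a\beta_a$. Then $d\beta_b=\nu\wedge\beta_b$ for every $b$.

Differentiating again gives $d\nu\wedge\beta_b=0$ for every $b$. Since $n\ge3$, this forces $d\nu=0$. By the Poincaré lemma on $\Omega$, we can write $\nu=dh$, and each $e^{-h}\beta_b$ is then closed. Thus $e^{-h}H_{ab}=\partial_a\varphi_b$ for some functions $\varphi_b$. Symmetry of $H$ and the Poincaré lemma give $\varphi_b=\partial_b\varphi$.

Hence $\nabla^2\varphi=e^{-h}H$ is positive definite, and
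$$
\nabla_sB_\varphi(r,s)=e^{-h(s)}H(s)(s-r)
$$
is a positive multiple of $\nabla D[g\|p]$.

*(iii) implies (ii).* Let $p_0\ne p_1$, $0<\xi<1$, $s=\eta_z(g_\xi)$ and $r_i=\eta_z(p_i)$. Stationarity gives
$$
\nabla^2\varphi(s)\{a(s-r_0)+b(s-r_1)\}=0
$$
with $a,b>0$. So $s$ lies on the segment from $r_0$ to $r_1$. The arc of minimizers is contained in $\Gamma_z(p_0,p_1)$, and so equals it. ∎

**Proof for Corollary 1.** Assumption 1 follows from $f''>0$ and Jensen's inequality. The criterion (1) is strictly convex in the probability vector $g$, and its lower semicontinuous extension has a minimizer on the closed simplex. At a boundary point where it is finite, moving a little mass to a zero coordinate decreases it, because $f'(0+)<f'(r)$ for all $r>0$. So the minimizer is interior, and Assumption 2 holds.

In the coordinates $V_\Theta$, let $J_g=\operatorname{diag}(g)-gg^\top$. Then $\nabla D_f[g\|p]=J_gf'(g/p)$ and $H_g=f''(1)J_g$. By (7), $v(g,p)=-f'(g/p)/f''(1)$ modulo constants.

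Suppose $D_f$ is coherent, and let $u\in\mathbb R$. Choose $x$ whose set of values is $\{-1,1,u\}$. There is a positive probability vector $g$ with $\sum_ig_ie^{x_i}=1$; put $p=ge^x$. The proof of Theorem 4 shows that $-f'(e^{-x})=a+bE_z(x)$ with $b>0$. The constants $a,b$ are fixed by the values at $\pm1$, so they do not depend on $u$.

Hence $f''(r)=br^{-z-1}$ for all $r>0$, which gives $D_f=bD_\alpha$ with $\alpha=2z-1$. The converse follows from Theorem 1 and Lemma 1. ∎

## C Derivation of Explicit Examples

**Example 2.** Here $\gamma(x)=\{0,x\}\cup\{h(x+c):c\in\mathbb R\}$, which does not depend on the representative of $x$. The derivative $h'$ increases strictly from $0$ to $1$. For $x_i<x_j$, the difference $h(x_j+c)-h(x_i+c)$ therefore increases strictly in $c$, from $0$ to $x_j-x_i$. So $\gamma(x)$ is an arc. It commutes with restriction, and the rule is coherent.

As $u\to-\infty$, we have $h'(u)\sim1/(4u^2)$. Hence $\gamma(0,1,2)$ leaves $0$ in the direction $(0,1,2)$. By Lemma 1, the only possible generalized power rule is $\Gamma_0$. But $h$ is strictly convex, so this path is not a straight segment.

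**Example 3.** Let $y_\xi(x)$ be the transformed log-likelihood. Each of its gaps increases from $0$ to the corresponding gap of $x$, strictly if that gap is positive. So the path is an arc, and its restriction to any two points is the required interval. On three points, this proves coherence. Transitivity follows from $y_{\xi'}(y_\xi(x))=y_{\xi\xi'}(x)$.

If $x$ has gaps $u_1,u_2$, the initial direction has gaps $\sinh u_1,\sinh u_2$. For $x=(0,1,2)$, Lemma 1 would force $z=0$. For $x=(0,1,3)$, it would then require $\sinh2=2\sinh1$, which is false.

**Example 4.** Write $D[g\|p]=\Phi(\ln g-\ln p)$, where $\Phi(y)=\sum_{i<j}\{\cosh(y_i-y_j)-1\}$. On $V_\Theta$, this function is even and coercive, with positive definite Hessian. So $D$ is regular.

With $x=\ln(p_1/p_0)$ and $y=\ln(g/p_0)$, stationarity reads
$$
(1-\xi)\nabla\Phi(y)=\xi\nabla\Phi(x-y).
$$
The path of $y$ thus depends only on $x$. Since $\partial_i\Phi(y)=\sum_k\sinh(y_i-y_k)$, the difference $\partial_i\Phi(y)-\partial_j\Phi(y)$ has the sign of $y_i-y_j$. Hence $y_i-y_j$ stays between $0$ and $x_i-x_j$, and fills this interval by continuity. The rule is therefore coherent.

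The Hessian of $\Phi$ at $0$ is three times the identity on $V_\Theta$, so the initial direction is $v=\nabla\Phi(x)$. For $x=(0,1,2)$, the ratio $(v_2-v_1)/(v_3-v_1)$ equals $1/2$, which would force $z=0$. For $x=(0,u,3u)$, this ratio tends to $1/2$ as $u\to\infty$, whereas $\Gamma_0$ gives $1/3$. ∎
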